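# Optimal Unbiased Perturbation for PAC Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC Privacy protects a secret $X$ by perturbing a release $Y=\mathcal M(X)\in\mathbb R^d$ until its mutual information with $X$ is at most $v$. Xiao and Devadas achieve this with Gaussian noise of mean square $T^2/(2v)$, where $T$ is the sum of the square roots of the eigenvalues of the covariance $\Sigma$ of $Y$. We show that $T$ can be replaced by the *sub-Gaussian width* $w\le T$ of $Y$, and that this is optimal. For every distribution and every budget, the least mean square of an unbiased perturbation lies between $w^2/(2v)-\operatorname{Tr}\Sigma$ and $w^2/(2v)$. The upper bound uses Poisson noise that depends on the secret. It can be of order $(\log d)/v$ when every noise independent of the secret needs order $d/v$.

We also give a polynomial-time algorithm that only simulates $\mathcal M$. It needs no eigenvalue gap and is asymptotically never worse than $T^2/(2v)$. With $m$ simulations it comes within a factor $O(1+d/\log m)$ of $w^2/(2v)$, up to a vanishing additive term. We prove that no simulation-based procedure improves the order of this factor.

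## 1 Introduction

A published statistic or model carries information about the data it was computed from. PAC Privacy, introduced by Xiao and Devadas [1], treats the data as a random secret $X\sim\mathsf D$ and the computation as a black box $\mathcal M$. Their Theorem 1 bounds the advantage of every inference attack by the mutual information between the secret and the release. Privatization thus reduces to finding a small perturbation $B$ with $\mathsf{MI}(X;\mathcal M(X)+B)\le v$.

Their solution has two parts. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of the covariance of $\mathcal M(X)$. Theorem 3 of [1] and its proof give an independent Gaussian noise with

$$\mathbb E\|B\|^2=\frac{T^2}{2v},\qquad T=\sum_{j=1}^d\sqrt{\lambda_j}. \tag{1}$$

Theorem 4 of [1] approximates this noise from simulations, provided the significant eigenvalues are separated. Rule (1) is still the basis of recent applications [2, 4]. Two obstacles stand between it and an optimal perturbation.

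(a) **Covariance Is Not Enough.** An output with $2d$ possible values can have the same covariance as a $d$-dimensional Gaussian, and (1) treats them alike. Zhang and Vorobeychik [3] identified the resulting slack and proposed to optimize the noise law numerically. To our knowledge, no formula for the optimal noise level was known for general outputs.

(b) **Simulation Is Limited.** A noise law tailored to the whole distribution of $\mathcal M(X)$ must be found and certified from finitely many runs. How to match the optimal perturbation efficiently is posed as an open problem in [1, Section 8].

We address both obstacles for unbiased perturbations, meaning those with $\mathbb E[B\mid X]=0$. Informally:

*The noise needed to hide a release is determined by the largest correlation that the release can have with a sub-Gaussian vector.*

Our contributions are as follows.

1. **Optimal Noise.** We replace $T$ in (1) by a quantity $w\le T$, and show that no unbiased perturbation saves more than a further $\operatorname{Tr}\Sigma$. This determines the leading constant as $v\to0$ for every distribution. We characterize the case $w=T$, and we extend the result to large budgets and randomized mechanisms.

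2. **Automatic Privatization.** A polynomial-time algorithm competes with both $T$ and $w$ using only simulations. It removes the eigenvalue gap from Theorem 4 of [1] and lowers its estimation error.

3. **Simulation Lower Bound.** The factor $1+d/\log m$ that the algorithm may lose against $w^2/(2v)$ is the best possible order with $m$ simulations.

**Paper Organization**: Section 2 gives the definitions, and Section 3 determines the optimal perturbation. Section 4 presents the algorithm and the simulation lower bound. Section 5 compares the new noise with independent noise on examples. Section 6 discusses related works, and Section 7 concludes. The proofs are in the appendix.

## 2 Unbiased Perturbation and Sub-Gaussian Width

Unless stated otherwise, $\mathcal M$ is deterministic. The output $Y=\mathcal M(X)$ has finite second moment, mean $\mu$ and covariance $\Sigma$. Norms are Euclidean and logarithms are natural. The letter $C$ denotes universal constants that may change from line to line.

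**Definition 1 (Optimal Unbiased Perturbation).** A random vector $B$, possibly dependent on $X$, is *unbiased* if $\mathbb E[B\mid X]=0$. For $v>0$, let

$$\mathsf{OPT}(v)=\inf\big\{\mathbb E\|B\|^2:\ B\text{ unbiased},\ \mathsf{MI}(X;Y+B)\le v\big\}.$$

This is Definition 9 of [1] with squared loss, restricted to unbiased noise. The class contains the noise (1) and every other centered independent noise. Without the restriction, the optimum is Shannon's distortion-rate function, and for small $v$ one does almost as well by publishing $\mu$ regardless of the secret.

**Definition 2 (Sub-Gaussian Width).** A random vector $G\in\mathbb R^d$ is *sub-Gaussian* if $\mathbb E e^{\langle u,G\rangle}\le e^{\|u\|^2/2}$ for all $u$. The *sub-Gaussian width* of $Y$ is

$$w=w(Y)=\sup\mathbb E\langle Y,G\rangle,$$

where the supremum is over all sub-Gaussian $G$ jointly distributed with $Y$.

A sub-Gaussian vector has mean zero and covariance at most $I$. By Jensen's inequality, $\mathbb E[G\mid Y]$ is again sub-Gaussian, so we may always take $G$ to be a function of $Y$.

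All our perturbations are assembled from the following objects.

**Definition 3 (Scheme).** A *scheme* for a function $h$, with nonnegative *leakage* $\ell$ and *spread* $V$, gives for every $t>0$ a channel $y\mapsto Z_t(y)$ and a distribution $\mathsf Q_t$ not depending on $y$, such that

$$\mathbb E Z_t(y)=h(y),\qquad \mathbb E\|Z_t(y)-h(y)\|^2\le \frac{V(y)}t,\qquad \mathcal D_{KL}(\mathsf P_{Z_t(y)}\|\mathsf Q_t)\le \frac{t\,\ell(y)}2 .$$

Its *cost* is $\kappa=\frac12\big(\mathbb E\ell(Y)+\mathbb E V(Y)\big)$.

The sum of independent schemes for $h$ and $h'$ is a scheme for $h+h'$, with leakage $\ell+\ell'$ and spread $V+V'$. This follows from the additivity of $\mathcal D_{KL}$ and the data processing inequality.

For a scheme for the identity, $B=Z_t(Y)-Y$ is unbiased and $\mathsf{MI}(X;Z_t(Y))\le t\,\mathbb E\ell(Y)/2$. Hence, for any positive $\hat\ell\ge\mathbb E\ell(Y)$, the choice $t=2v/\hat\ell$ gives

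$$\mathsf{MI}(X;Y+B)\le v,\qquad \mathbb E\|B\|^2\le\frac{\hat\ell\cdot\mathbb E V(Y)}{2v}. \tag{2}$$

The basic example is the *Gaussian scheme* with center $a$ and shape $A\succ0$. It releases $h(y)+\mathcal N(0,A/t)$ and uses $\mathsf Q_t=\mathcal N(a,A/t)$, so that

$$\ell(y)=(h(y)-a)^\top A^{-1}(h(y)-a),\qquad V(y)=\operatorname{Tr}A .$$

Taking $h(y)=y$, $a=\mu$ and $A=\Sigma^{1/2}$ recovers (1).

## 3 Foundation of Optimal Perturbation

**Theorem 1.** *For every $v>0$,*

$$\frac{w^2}{2v}-\operatorname{Tr}\Sigma\ \le\ \mathsf{OPT}(v)\ \le\ \frac{w^2}{2v}.$$

*Moreover, $w\le T$, with equality if and only if $\Sigma^{-1/2}(Y-\mu)$ is sub-Gaussian, the inverse being taken on the range of $\Sigma$. If $Y$ has finite Shannon entropy $\mathcal H(Y)$, then also $w^2\le2\,\mathcal H(Y)\operatorname{Tr}\Sigma$.*

*Proof.* See Appendix A.

Theorem 1 strictly improves (1) whenever the whitened output is not sub-Gaussian. One could also lower (1) by tuning the log-determinant bound in Theorem 3 of [1]. That saves at most $\operatorname{Tr}\Sigma$, because the log-determinant is the exact leakage of a Gaussian output, whose width is $T$.

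The idea of the upper bound is to write $y-\mu=\sum_j(f_j(y)-1)z_j$, where the $z_j$ are vectors and the $f_j$ are probability densities with respect to the law of $Y$. Each $f_j(y)$ is then reported through a Poisson count. By convex duality, the cheapest such decomposition costs exactly $w$.

When $v$ is large, the term $\operatorname{Tr}\Sigma$ can make the lower bound vacuous. A conditional width covers that regime. Let $w_v$ be the infimum of

$$\sum_\omega\Pr(W=\omega)\,w(Y\mid W=\omega)$$

over finitely valued $W$ with $\mathsf{MI}(X;W)\le v$. Here $w(Y\mid W=\omega)$ is the width of the conditional law.

**Theorem 2.** *For every $v>0$,*

$$\mathsf{OPT}(2v)\le\frac{w_v^2}{2v}\le2\,\mathsf{OPT}(v).$$

*Proof.* See Appendix B.

So, up to a factor of two in the budget and in the noise, it is always optimal to publish a coarse message and then apply Theorem 1 conditionally on it.

For a randomized mechanism, only the conditional mean matters to leading order.

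**Corollary 1.** *Let $Y=\mathcal M(X,\theta)$ for a random seed $\theta$, with $\|Y\|\le r$, and let $F=\mathbb E[Y\mid X]$. Define $\mathsf{OPT}(v)$ with the requirement $\mathbb E[B\mid X,\theta]=0$. Then*

$$\frac{w(F)^2}{2v}-\operatorname{Tr}\Sigma\le\mathsf{OPT}(v)\le\frac{w(F)^2}{2v}+4d^2r^2 .$$

*Proof.* See Appendix A.

## 4 Automatic Determination of the Perturbation

We now assume, as in [1], that $\|Y\|\le r$ and that we can draw independent copies of $Y$. The algorithm also applies to randomized mechanisms, since $\mathsf{MI}(X;Z)\le\mathsf{MI}(Y;Z)$ whenever $Z$ is computed from $Y$.

### 4.1 A Polynomial-Time Algorithm

Fix $\epsilon,\gamma\in(0,1/2]$ and an integer $n\ge2/\epsilon$. We use two kinds of candidate schemes for the identity. Each comes with a number $b$ that bounds both $\ell$ and $V$ on the ball of radius $r$.

**Gaussian Candidate**: Let $a$ be the mean of $n$ simulations. From $n$ further simulations $y_i$, put $x_i=y_i-a$. Use the Gaussian scheme with center $a$ and

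$$A=\Big(\frac{\zeta I+\sum_{i=1}^nx_ix_i^\top}{n+1}\Big)^{1/2},\qquad \zeta=\frac{4r^2}{\epsilon}.$$

Set $b=3r(d+\sqrt n)$.

**Chained Candidate**: Draw simulations $y_1,\dots,y_n$. Let $K$ be the least integer with $2^{2^K}\ge n$, and put $L=2^K$ and $n_k=\min\{2^{2^k},n\}$.

For $0\le k\le K$, let $p_k(y)$ be the point nearest to $y$ among $y_1,\dots,y_{n_k}$, with ties broken by index. Let $p_{-1}(y)=y_1$. Then

$$y=y_1+\sum_{k=0}^K\Delta_k+e,\qquad \Delta_k=p_k(y)-p_{k-1}(y),\qquad e=y-p_K(y).$$

With $\tau=t\sqrt{L+d}/L$, draw independently

$$N_k\sim\operatorname{Poi}\big(t2^{-k/2}\|\Delta_k\|\big),\qquad N\sim\operatorname{Poi}(\tau\|e\|),\qquad \xi_i\sim\mathcal N\big(e/\|e\|,\,I/L\big).$$

With the convention $0/0=0$, release

$$Z_t(y)=y_1+\sum_{k=0}^K\frac{2^{k/2}N_k}{t}\,\frac{\Delta_k}{\|\Delta_k\|}+\frac1\tau\sum_{i=1}^N\xi_i .$$

Appendix C shows that this is a scheme with

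$$\ell(y)=\sum_{k=0}^K\Big(6\cdot2^{k/2}\|\Delta_k\|+\frac2{n_k^4}\sum_{i,j\le n_k}\|y_i-y_j\|\Big)+\sqrt{L+d}\,\Big(4\|e\|+\frac rn\Big),$$

$$V(y)=\sum_{k=0}^K2^{k/2}\|\Delta_k\|+\sqrt{L+d}\,\|e\| .$$

Set $b=60r\sqrt{L+d}$.

> **Algorithm 1: Certified Selection of an Unbiased Perturbation**
>
> **Input:** A simulator for $Y$, and parameters $r,v,\epsilon,\gamma,n$.
>
> 1. Set $J=\lceil(2/\epsilon)\log(4/(\epsilon\gamma))\rceil$.
> 2. Build $J$ Gaussian candidates and $J$ chained candidates, each from fresh simulations.
> 3. Draw $Jn$ further simulations. For each candidate and each $\varphi\in\{\ell,V\}$, compute the average $\bar\varphi$ over them and set $\hat\varphi=(\bar\varphi+3b/n)/(1-\epsilon/2)$.
> 4. Select a candidate minimizing $\hat\ell+\hat V$, and set $t=2v/\hat\ell$.
>
> **Output:** The channel $y\mapsto Z_t(y)$ of the selected candidate.

The algorithm uses $m=4Jn$ simulations. It takes $\operatorname{poly}(m,d)$ real-arithmetic operations, counting Gaussian and Poisson draws as operations. Given $N$, the sum of the $\xi_i$ is a single Gaussian draw.

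For independent copies $Y,Y_1,Y_2,\dots$, define

$$\delta(n)=\mathbb E\min_{i\le n}\|Y-Y_i\| .$$

**Theorem 3.** *The perturbation $B=Z_t(Y)-Y$ returned by Algorithm 1 is always unbiased. With probability at least $1-\gamma$ over the simulations, it satisfies $\mathsf{MI}(X;Y+B)\le v$ and*

$$\sqrt{2v\,\mathbb E\|B\|^2}\le\min\Big\{(1+7\epsilon)T+\frac{Cdr}{\sqrt{\epsilon n}},\ \ C\Big(w+\sqrt d\,\delta(n)+\frac{r\sqrt{d+\log n}}{n}\Big)\Big\}.$$

*Moreover, $\delta(n)\le Cw/\sqrt{\log n}$.*

*Proof.* See Appendix C.

The guarantee is for the realized channel, so the simulations may be made public.

The first term in the minimum already improves Theorem 4 of [1]. For $r=1$ and fixed accuracy and confidence, the regularization in that theorem puts a floor of order $d^{5/4}m^{-1/4}$ under $\sqrt{2v\,\mathbb E\|B\|^2}$. Without an eigenvalue gap, it falls back to isotropic noise. Our additive term is $O(dm^{-1/2})$ for every spectrum.

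The second term goes beyond covariance. It is $O(w)$ once the simulations cover the typical outputs closely enough. For every distribution, taking $\epsilon=1/2$ and $\gamma=1/4$ gives

$$\mathbb E\|B\|^2\le\frac Cv\Big[\Big(1+\frac d{\log m}\Big)w^2+\frac{r^2(d+\log m)}{m^2}\Big]. \tag{3}$$

### 4.2 How Many Simulations Are Necessary

Consider any procedure that receives $m$ independent draws from an unknown distribution $\mathsf P$ on the unit ball and returns a channel $y\mapsto Z(y)$. Its running time is unrestricted. Call it *sound at budget $v$* if, for every $\mathsf P$, with probability at least $3/4$ the channel is unbiased and satisfies $\mathsf{MI}(Y;Z(Y))\le v$ for $Y\sim\mathsf P$.

**Theorem 4.** *Let $m\ge1$ and $v\le d/16$. For every procedure that is sound at budget $v$, there is a distribution $\mathsf P$ with $w^2\le2\log(256m^2)$ on which, with probability at least $2/3$,*

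$$\mathbb E\|Z(Y)-Y\|^2\ge\frac d{128\,v}.$$

*Proof.* See Appendix D.

Suppose a sound procedure guarantees noise at most $(\alpha w^2+d/256)/v$ with probability $3/4$. Theorem 4 then forces $\alpha\ge d/(512\log(256m^2))$. Hence the factor $d/\log m$ in (3) cannot be improved, even at the price of a much larger additive term.

## 5 Comparison between Independent and Secret-Dependent Noise

**Example 1 (Signed One-Hot Output).** Let $Y=\sigma u_I$, where $\sigma$ is a uniform sign and $u_I$ is an independent uniform coordinate vector. Then $T^2=d$ and $\operatorname{Tr}\Sigma=1$, so Theorem 1 gives

$$\mathsf{OPT}(v)\le\frac{\log(2d)}{v}.$$

Since $\delta(n)\le2e^{-n/(2d)}$, Algorithm 1 attains $O(\log(2d)/v)$ with $O(d\log(2d)\log(1/\gamma))$ simulations.

In contrast, let $B$ be any noise independent of $Y$. A uniform sign has width $1$. Conditioning on $I$ and applying Theorem 1 in dimension one gives

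$$\mathsf{MI}(Y;Y+B)\ge\frac1d\sum_i\mathsf{MI}(\sigma;\sigma+B_i)\ge\frac1d\sum_i\frac1{2(1+\operatorname{Var}B_i)}\ge\frac1{2(1+\mathbb E\|B\|^2/d)} .$$

Meeting the budget therefore requires $\mathbb E\|B\|^2\ge d\,(1/(2v)-1)$. For $v\le1/4$, every independent noise, Gaussian or not, loses a factor $\Omega(d/\log(2d))$.

**Example 2 (Rare Event).** Let $Y$ be Bernoulli with mean $p\le1/2$. Then $T^2=p(1-p)$, while the entropy bound gives $w^2=O(p^2\log(1/p))$. The improvement over (1) is thus unbounded even for $d=1$.

**Example 3 (Subsampled Mean).** Suppose each record is included in a sum independently with probability $1/2$, as in Example 3 of [1]. Then $Y=\mu+\sum_i\sigma_ia_i$ for independent uniform signs $\sigma_i$, and

$$\mathbb E e^{\langle u,\Sigma^{-1/2}(Y-\mu)\rangle}\le\exp\Big(\frac12\sum_i\langle u,\Sigma^{-1/2}a_i\rangle^2\Big)\le e^{\|u\|^2/2}.$$

So $w=T$. For this task, the Gaussian noise of [1] is within $\operatorname{Tr}\Sigma$ of the best unbiased perturbation.

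## 6 Related Works

**Noise Determination in PAC Privacy**: Sridhar, Xiao and Devadas [2] simplify the calibration of [1] by using variances along fixed orthogonal directions. The resulting noise is at least (1). Zhu, Sridhar and Devadas [4] apply (1) to the adversary's posterior to obtain adaptive composition. Ertan et al. [5] calibrate Gaussian noise to the exact mutual information of a binary signal. Closest in aim is [3], which optimizes the law of an additive noise. Example 1 shows that no choice of a law independent of the secret can reach the bound of Theorem 1.

**Unbiased Release**: Derpich, Østergaard and Goodwin [6] determine the rate-distortion function of a Gaussian source when the error is uncorrelated with the source. Theorem 1 concerns arbitrary sources. Under differential privacy, Nikolov and Tang [7] prove that Gaussian noise is nearly optimal for unbiased mean estimation. Our examples show that this has no general analogue under a mutual information budget. Błasiok et al. [8] use chaining for private query release. Our telescoping release also resembles the debiasing method of Rhee and Glynn [9], and the use of rare informative signals goes back to capacity per unit cost [10].

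**Information and Correlation**: Lemma 1 below is the argument of Russo and Zou [11] and Xu and Raginsky [12]. The entropy description of sub-Gaussian vectors in Lemma 2 is due to Bobkov and Götze [13]. What we add is the Poisson construction showing that this correlation bound is attained.

**Majorizing Measures**: Restricting $G$ in Definition 2 to be standard Gaussian gives Fernique's functional. It was characterized up to constants by Talagrand [14], and through rate-distortion theory by Liu [15]. By the sub-Gaussian comparison theorem [15, 16], it is within a constant factor of $w$. Lemma 3 is a version of these majorizing measure bounds for random nets. Its proof adapts the Bayesian argument of Zadik [17], whose area identity is closely related to one of Pathak and Zhivotovskiy [18].

## 7 Conclusions and Prospects

The sub-Gaussian width determines the optimal unbiased perturbation in PAC Privacy, and $m$ simulations recover it up to a factor $\Theta(1+d/\log m)$ in the worst case. Two questions remain.

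**Efficient Sharp Constants**: Theorem 1 attains the exact constant through a decomposition that we do not know how to compute efficiently. Algorithm 1 loses a universal factor against $w$, which we have not optimized.

**Other Losses**: Our optimality statements concern mean square error and mutual information. At small budgets, the Poisson noise consists of rare large jumps. A bound on higher moments, or on worst-case leakage, may lead to a different optimum.

## References

[1] H. Xiao, S. Devadas. PAC Privacy: Automatic privacy measurement and control of data processing. CRYPTO 2023. arXiv:2210.03458.

[2] M. Sridhar, H. Xiao, S. Devadas. PAC-private algorithms. IEEE S&P 2025.

[3] T. Zhang, Y. Vorobeychik. Breaking the Gaussian barrier: Residual-PAC privacy for automatic privatization. arXiv:2506.06530.

[4] X. Zhu, M. Sridhar, S. Devadas. Private prediction via PAC Privacy. arXiv:2601.14033.

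[5] M. B. Ertan, X. Zhu, P. H. Nguyen, M. van Dijk, S. Devadas. PACZero: PAC-private fine-tuning of language models via sign quantization. arXiv:2605.06505.

[6] M. S. Derpich, J. Østergaard, G. C. Goodwin. The quadratic Gaussian rate-distortion function for source uncorrelated distortions. arXiv:0801.1703.

[7] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

[8] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. arXiv:1811.03763.

[9] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63, 2015.

[10] S. Verdú. On channel capacity per unit cost. IEEE Trans. Inf. Theory 36, 1990.

[11] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.

[12] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS 2017.

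[13] S. G. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. 163, 1999.

[14] M. Talagrand. Regularity of Gaussian processes. Acta Math. 159, 1987.

[15] J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

[16] R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588.

[17] I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321.

[18] R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714.

[19] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

# Appendix

We repeatedly use the identity

$$\mathcal D_{KL}(\operatorname{Poi}(\alpha)\|\operatorname{Poi}(\beta))=\alpha\log(\alpha/\beta)-\alpha+\beta. \tag{4}$$

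## A Proof of Theorem 1 and Corollary 1

**Lemma 1.** *If $Z$ is square integrable and $\mathbb E[Z\mid X]=Y$, then for every $a\in\mathbb R^d$,*

$$w(Y)^2\le2\,\mathsf{MI}(X;Z)\,\mathbb E\|Z-a\|^2 .$$

*Proof.* Let $G$ be a sub-Gaussian function of $Y$. Since $\mathbb EG=0$, we have $\mathbb E\langle Y,G\rangle=\mathbb E\langle Z-a,G\rangle$. For $s>0$, put

$$\phi=s\langle Z-a,G\rangle-\frac{s^2}2\|Z-a\|^2 .$$

Under the product of the marginals of $Z$ and $G$, the mean of $e^\phi$ is at most $1$. The Donsker–Varadhan inequality therefore gives $\mathbb E\phi\le\mathsf{MI}(G;Z)\le\mathsf{MI}(X;Z)$ under the joint law. Optimizing over $s$ and $G$ proves the claim. ∎

**Lemma 2.** *For every $\eta>0$ there is a scheme for the identity, defined for almost every value of $Y$, with $\mathbb E\ell(Y)\le w+\eta$ and $\mathbb EV(Y)\le w+\eta$.*

*Proof.* The constant case is trivial. Suppose first that $Y$ has a finite support $\mathcal Y$ with at least two points. Expectations of functions on $\mathcal Y$ refer to the law of $Y$.

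*Duality.* Let $\mathcal E$ be the finite-dimensional space of functions $g:\mathcal Y\to\mathbb R^d$ with $\mathbb Eg=0$, with inner product $\mathbb E\langle g,g'\rangle$. Call $f:\mathcal Y\to[0,\infty)$ a density if $\mathbb Ef=1$, and write $\operatorname{Ent}f=\mathbb E[f\log f]$. Define

$$\mathcal A=\big\{(f-1)z:\ f\not\equiv1\text{ a density},\ z\in\mathbb R^d,\ 2\|z\|^2\operatorname{Ent}f\le1\big\}.$$

This set is symmetric and spans $\mathcal E$. Its convex hull therefore contains $0$ in its interior.

For $g\in\mathcal E$, the Gibbs variational principle says

$$\log\mathbb Ee^{\langle u,g\rangle}=\max_f\big(\langle u,\mathbb E[fg]\rangle-\operatorname{Ent}f\big).$$

So $g(Y)$ is sub-Gaussian if and only if $\|\mathbb E[fg]\|^2\le2\operatorname{Ent}f$ for all densities $f$. Equivalently, $\mathbb E\langle g,g'\rangle\le1$ for all $g'\in\mathcal A$.

We claim that the function $(y-\mu)/(w+\eta)$ belongs to $\operatorname{conv}\mathcal A$. Otherwise, separation gives a nonzero $g\in\mathcal E$ with

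$$\mathbb E\langle g,g'\rangle\le\frac{\mathbb E\langle g(Y),Y-\mu\rangle}{w+\eta}\qquad\text{for all }g'\in\operatorname{conv}\mathcal A .$$

The right side is positive because $0$ is interior, so we may scale it to $1$. Then $g(Y)$ is sub-Gaussian and $\mathbb E\langle Y,g(Y)\rangle=w+\eta$, a contradiction.

There is thus a finite decomposition, with $z_j\ne0$ and $f_j\not\equiv1$, such that

$$y-\mu=\sum_j(f_j(y)-1)z_j,\qquad \sum_j\|z_j\|\sqrt{2\operatorname{Ent}f_j}\le w+\eta. \tag{5}$$

*Poisson release.* Put $q_j=\|z_j\|/\sqrt{2\operatorname{Ent}f_j}$. Draw independent $N_j\sim\operatorname{Poi}(tq_jf_j(y))$ and release

$$Z_t(y)=\mu+\sum_j\Big(\frac{N_j}{tq_j}-1\Big)z_j .$$

Its mean is $y$. Let $\mathsf Q_t$ be the law of the same expression when $N_j\sim\operatorname{Poi}(tq_j)$. By (4), we obtain a scheme with

$$\ell=2\sum_jq_j(f_j\log f_j-f_j+1),\qquad V=\sum_j\frac{\|z_j\|^2f_j}{q_j}.$$

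Both functions have expectation $\sum_j\|z_j\|\sqrt{2\operatorname{Ent}f_j}$, which is at most $w+\eta$ by (5).

*General support.* Choose a finite partition of $\mathbb R^d$ such that the conditional mean $\bar Y$ of $Y$ given its cell satisfies $\mathbb E\|Y-\bar Y\|^2\le\eta^2$. For every sub-Gaussian $g(\bar Y)$ we have $\mathbb E\langle\bar Y,g(\bar Y)\rangle=\mathbb E\langle Y,g(\bar Y)\rangle$. Hence

$$w(\bar Y)\le w(Y). \tag{6}$$

Use the scheme above for $\bar Y$. Add the Gaussian scheme for $Y-\bar Y$ with center $0$ and shape $(\eta/\sqrt d)I$. Both expectations are then at most $w+\eta+\eta\sqrt d$, and rescaling $\eta$ finishes the proof. ∎

**Proof of Theorem 1.** Lemma 2 and (2) give $\mathsf{OPT}(v)\le w^2/(2v)$. For unbiased $B$, we have $\mathbb E\|Y+B-\mu\|^2=\mathbb E\|B\|^2+\operatorname{Tr}\Sigma$, so Lemma 1 with $a=\mu$ gives the lower bound. Lemma 1 with $Z=Y$ and $a=\mu$ gives the entropy bound.

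To compare $w$ with $T$, project onto the range of $\Sigma$, so that $\Sigma$ is invertible. Let $\tilde Y=\Sigma^{-1/2}(Y-\mu)$. For sub-Gaussian $G$,

$$0\le\mathbb E\|\Sigma^{1/4}(G-\tilde Y)\|^2=\operatorname{Tr}(\Sigma^{1/2}\operatorname{Cov}G)+T-2\mathbb E\langle Y,G\rangle\le2\big(T-\mathbb E\langle Y,G\rangle\big).$$

Thus $w\le T$. If $w=T$, a maximizing sequence of functions of $Y$ converges to $\tilde Y$ in $L^2$. Fatou's lemma along an almost surely convergent subsequence shows that $\tilde Y$ is sub-Gaussian. Conversely, if $\tilde Y$ is sub-Gaussian, then $w\ge\mathbb E\langle Y,\tilde Y\rangle=T$. ∎

**Proof of Corollary 1.** Any admissible $Z=Y+B$ has $\mathbb E[Z\mid X]=F$ and $\mathbb E\|Z-\mu\|^2=\mathbb E\|B\|^2+\operatorname{Tr}\Sigma$. Lemma 1 applied to $F$ gives the lower bound.

For the upper bound, generate a release $Z_F$ of $F$ from $X$ by Theorem 1. Using fresh randomness, draw a uniform coordinate $I$ and a sign $\sigma$ with conditional mean $(Y-F)_I/(2r)$. Release $Z_F+2rd\,\sigma u_I$, where $u_I$ is the coordinate vector.

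Given $(X,\theta)$, the added term has mean $Y-F$ and variance at most $4d^2r^2$. Given $(X,Z_F)$, the pair $(I,\sigma)$ is uniform, because $\mathbb E[Y-F\mid X]=0$. It therefore adds no information about $X$. ∎

## B Proof of Theorem 2

Let $W$ be admissible in the definition of $w_v$, and let $\bar w$ be its average conditional width. Given $W=\omega$, run the scheme of Lemma 2 for the conditional law of $Y$. Use the same $t=2v/(\bar w+\eta)$ for all $\omega$. The release $Z$ is unbiased, and

$$\mathsf{MI}(X;Z)\le\mathsf{MI}(X;W)+\mathsf{MI}(X;Z\mid W)\le2v,\qquad \mathbb E\|Z-Y\|^2\le\frac{(\bar w+\eta)^2}{2v}.$$

This proves the first inequality.

For the second, let $Z=Y+B$ be unbiased with $\mathsf{MI}(X;Z)\le v$. Let $Z'$ be a conditionally independent copy of $Z$ given $X$. Choose a finitely valued function $W$ of $Z'$ with $\mathbb E\|W-Z'\|^2\le\eta^2$. Then $\mathsf{MI}(X;W)\le v$.

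Since $W$ and $Z$ are conditionally independent given $X$, the release $Z$ stays unbiased given $W$, and $\mathsf{MI}(X;Z\mid W)\le v$. Apply Lemma 1 given $W=\omega$, with $a=\omega$, and average using Cauchy–Schwarz:

$$w_v^2\le2v\,\mathbb E\|Z-W\|^2\le2v\Big(\sqrt{2\,\mathbb E\|B\|^2}+\eta\Big)^2 .$$

Let $\eta\to0$ and take the infimum over $B$. ∎

## C Proof of Theorem 3

We first relate nearest-neighbor distances to the width. We then bound the cost of each candidate and analyze the selection step.

**Lemma 3.** *For bounded $Y$,*

$$\delta(1)+\sum_{k\ge0}2^{k/2}\,\delta\big(2^{2^k}\big)\le Cw .$$

*Proof.* Let $Y'$ be an independent copy of $Y$. The vector $(Y-Y')/\|Y-Y'\|$ is symmetric and has norm at most $1$, so it is sub-Gaussian. Its correlation with $Y$ is $\delta(1)/2$. Hence $\delta(1)\le2w$.

Replacing $Y$ by $\bar Y$ as in (6) does not increase $w$, and it changes each $\delta(n)$ by at most $2\mathbb E\|Y-\bar Y\|$. By passing to the limit in each partial sum, we may assume that $Y$ has finite support $\mathcal Y$. Write $\mathsf P$ for its law.

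*Step 1: An area bound.* Let $G$ be standard Gaussian and independent of $Y$, and put $O_s=sY+G$. Let $Y_s'$ be a sample from the posterior of $Y$ given $O_s$. Define

$$g_y(s)=\mathbb E\big[\|Y_s'-y\|^2\mid Y=y\big].$$

Then $\mathbb Eg_Y(s)$ is twice the minimum mean square error of estimating $Y$ from $O_s$.

Fix $\psi:\mathcal Y\to\mathbb R$, and consider

$$s\mapsto\max_{y\in\mathcal Y}\Big\{\langle G,y\rangle-\psi(y)-\frac s2\|y-Y\|^2\Big\}.$$

This function is convex and piecewise linear, and it equals $\langle G,Y\rangle-\psi(Y)$ for large $s$. Its derivative is almost everywhere $-\frac12\|\hat y_s-Y\|^2$, where $\hat y_s$ is a maximizer.

The same point maximizes $\langle O_s,y\rangle-\psi(y)-s\|y\|^2/2$, so it can be chosen as a function of $O_s$. Integrating in $s$ and taking expectations gives

$$\mathbb E\max_y\{\langle G,y\rangle-\psi(y)\}+\mathbb E\psi(Y)=\frac12\int_0^\infty\mathbb E\|\hat y_s-Y\|^2ds\ge\frac14\int_0^\infty\mathbb Eg_Y(s)\,ds .$$

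By Kantorovich duality [19, Theorem 5.10], the infimum of the left side over $\psi$ is the supremum of $\mathbb E\langle Y,G'\rangle$ over couplings of $Y$ with a standard Gaussian $G'$. This is at most $w$. Therefore

$$\int_0^\infty\mathbb Eg_Y(s)\,ds\le4w. \tag{7}$$

*Step 2: Small balls.* Fix $y\in\mathcal Y$. Let $\rho_k=\rho_k(y)$ be the least radius of a closed ball around $y$ with $\mathsf P$-mass at least $e^{-2^k}$. These radii are nonincreasing and eventually zero. Put $R(y)=\sum_{k\ge0}2^{k/2}\rho_k$.

For $k$ with $\rho_k>0$, let $s_k=2^{k/2}/\rho_k$. The law of $O_s$ dominates $e^{-2^k}$ times a mixture of Gaussians $\mathcal N(sy',I)$ with $\|y'-y\|\le\rho_k$. By data processing and convexity, for $s\le s_k$,

$$\mathcal D_{KL}(\mathsf P_{Y_s'\mid Y=y}\|\mathsf P)\le\mathcal D_{KL}(\mathcal N(sy,I)\|\mathsf P_{O_s})\le2^k+\frac{s^2\rho_k^2}2\le\frac32\,2^k .$$

The open ball of radius $\rho_{k+2}$ around $y$ has $\mathsf P$-mass less than $e^{-2^{k+2}}$. We use the inequality $\mathsf Q(E)\log(1/\mathsf P(E))\le\mathcal D_{KL}(\mathsf Q\|\mathsf P)+\log2$. It shows that, given $Y=y$, the point $Y_s'$ lies in this ball with probability at most $(3/2+\log2)/4<2/3$. Hence

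$$g_y(s)\ge\rho_{k+2}^2/3\qquad\text{for }s\le s_k .$$

With $s_{-1}=0$, we have $s_k-s_{k-1}\ge(1-2^{-1/2})s_k\ge s_k/4$. If $R(y)>0$, Cauchy–Schwarz gives

$$\int_0^\infty g_y(s)\,ds\ge\frac1{12}\sum_{k:\rho_k>0}2^{k/2}\frac{\rho_{k+2}^2}{\rho_k}\ge\frac{\big(\sum_k2^{k/2}\rho_{k+2}\big)^2}{12R(y)} .$$

The sum in the numerator is at least $(R(y)-3\rho_0)/2$. This is at least $R(y)/4$ when $R(y)\ge6\rho_0$. In all cases, then,

$$R(y)\le6\rho_0+192\int_0^\infty g_y(s)\,ds .$$

Markov's inequality gives $\rho_0\le2\mathbb E\|Y'-y\|$. Averaging over $y$ and using (7), we obtain $\mathbb ER(Y)\le Cw$.

*Step 3: Random nets.* Let $k\ge1$ and $n=2^{2^k}$. The probability that none of $Y_2,\dots,Y_n$ lies within $\rho_{k-1}(y)$ of $y$ is at most

$$\eta_k=\exp\big(-(n-1)e^{-2^{k-1}}\big)\le\exp\big(1-(4/e)^{2^{k-1}}\big).$$

On that event we use $Y_1$, which is independent of it. Thus

$$\delta\big(2^{2^k}\big)\le\mathbb E\rho_{k-1}(Y)+\eta_k\,\delta(1).$$

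The series $\sum_k2^{k/2}\eta_k$ converges, and $\delta(2)\le\delta(1)$. Summing over $k$ proves the lemma. ∎

Since $2^{2^{K-1}}<n$ and $\log_2n\le L<2\log_2n$, Lemma 3 yields

$$\delta(n)\le Cw/\sqrt L\le Cw/\sqrt{\log n}. \tag{8}$$

**Lemma 4.** *The chained candidate is a scheme with the stated $\ell$ and $V$, and both are at most $b$. Averaged over its simulations, its cost satisfies*

$$\mathbb E\kappa\le C\Big(w+\sqrt d\,\delta(n)+\frac{r\sqrt{d+\log n}}n\Big).$$

*Proof.* We treat the terms of the release separately and add the resulting schemes.

*Level $k$.* This term has mean $\Delta_k$ and variance $2^{k/2}\|\Delta_k\|/t$. Put $D_{ij}=\|y_i-y_j\|$. The term is a fixed function of independent Poisson counts indexed by the pairs $i,j\le n_k$ with $D_{ij}>0$. The pair of indices of $(p_k(y),p_{k-1}(y))$ has mean $t2^{-k/2}D_{ij}$, and all other pairs have mean zero.

As the reference, give every pair the mean $t2^{-k/2}D_{ij}n_k^{-4}$. By (4), the divergence is at most

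$$t2^{-k/2}\Big(4\|\Delta_k\|\log n_k+n_k^{-4}\sum_{i,j\le n_k}D_{ij}\Big).$$

Since $8\log n_k\le6\cdot2^k$, this is at most $t/2$ times the $k$th summand of $\ell$.

*The residual.* This compound Poisson term has mean $e$ and variance

$$\frac{\|e\|(1+d/L)}{\tau}=\frac{\sqrt{L+d}\,\|e\|}t .$$

As the reference, use a $\operatorname{Poi}(\tau r/n)$ number of jumps with law $\mathcal N(0,I/L)$. By (4), the chain rule and $\|e\|\le2r$, the divergence is at most

$$\tau\Big(\|e\|\log(2n)+\frac rn+\frac{L\|e\|}2\Big)\le\tau\Big(2L\|e\|+\frac rn\Big)\le\frac t2\sqrt{L+d}\,\Big(4\|e\|+\frac rn\Big).$$

Here we used $\log(2n)\le(L+1)\log2$ and $L\ge2$.

*Bounds.* All distances are at most $2r$. Also $\sum_{k\le K}2^{k/2}\le3.5\sqrt L$ and $\sum_kn_k^{-2}\le1/2$. Therefore

$$V\le\ell\le42r\sqrt L+2r+9r\sqrt{L+d}\le b .$$

Finally, average over $Y$ and the simulations, and put $n_{-1}=1$. We have

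$$\mathbb E\|\Delta_k\|\le2\delta(n_{k-1}),\qquad \mathbb ED_{ij}\le\delta(1),\qquad \mathbb E\|e\|=\delta(n).$$

By Lemma 3, the levels contribute at most $Cw$ in total. By (8), $\sqrt{L+d}\,\delta(n)\le Cw+\sqrt d\,\delta(n)$. This gives the cost bound. ∎

**Lemma 5.** *For the Gaussian candidate, $\ell,V\le b$, and*

$$\mathbb E\kappa\le(1+\epsilon)T+\frac{3dr}{\sqrt{\epsilon n}} .$$

*Proof.* Let $x_0=Y-a$, and define

$$S_0=\zeta I+\sum_{i=1}^nx_ix_i^\top,\qquad S=S_0+x_0x_0^\top .$$

Every $x_i$ has norm at most $2r$. The eigenvalues of $A$ thus lie between $2r/\sqrt{\epsilon(n+1)}$ and $3r$. This gives $\ell\le2r\sqrt n$ and $V\le3rd$.

Since $x_0x_0^\top\preceq\epsilon\zeta I$, we have $S\preceq(1+\epsilon)S_0$. Operator monotonicity of the square root gives $S_0^{-1/2}\preceq\sqrt{1+\epsilon}\,S^{-1/2}$. The vectors $x_0,\dots,x_n$ are exchangeable, so

$$\mathbb E\,x_0^\top S^{-1/2}x_0=\frac{\mathbb E\operatorname{Tr}\big((S-\zeta I)S^{-1/2}\big)}{n+1}\le\frac{\mathbb E\operatorname{Tr}S^{1/2}}{n+1}.$$

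Put $\Theta=\mathbb E\operatorname{Tr}\big[(S/(n+1))^{1/2}\big]$. Averaged over $Y$ and the simulations, $\ell$ has mean at most $\sqrt{1+\epsilon}\,\Theta$, and $V$ has mean at most $\Theta$.

Now $\mathbb Ex_ix_i^\top=(1+1/n)\Sigma$, and the trace of the square root is concave. Hence

$$\Theta\le\sum_j\sqrt{(1+1/n)\lambda_j+\zeta/n}\le\sqrt{1+\epsilon}\,T+\frac{2dr}{\sqrt{\epsilon n}} .$$

The claim follows. ∎

**Proof of Theorem 3.** Every candidate is unbiased for every $t$, and (8) is the last assertion of the theorem.

*Some candidates are good.* By Markov's inequality, a candidate has $\kappa>(1+\epsilon)\mathbb E\kappa$ with probability at most $1-\epsilon/2$. Also $(1-\epsilon/2)^J\le\gamma/4$. So, with probability at least $1-\gamma/2$, each of the two kinds contains a candidate with $\kappa\le(1+\epsilon)\mathbb E\kappa$.

*The estimates are valid.* Condition on the candidates, and put $u=\log(16J/\gamma)$. With $\Lambda=\log(4/(\epsilon\gamma))\ge\log16$, we have $2\Lambda\le\epsilon J\le3\Lambda$. Thus

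$$u\le\Lambda+\log(12\Lambda)\le3\Lambda\le\tfrac32\epsilon J .$$

Each of the $4J$ functions $\varphi$ takes values in $[0,b]$, so its variance is at most $b\,\mathbb E\varphi$. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|\bar\varphi-\mathbb E\varphi|\le\sqrt{\frac{2bu\,\mathbb E\varphi}{Jn}}+\frac{2bu}{3Jn}\le\frac\epsilon2\mathbb E\varphi+\frac{2bu}{\epsilon Jn}\le\frac\epsilon2\mathbb E\varphi+\frac{3b}n .$$

By a union bound, with probability at least $1-\gamma/2$, all of them satisfy

$$\mathbb E\varphi\le\hat\varphi\le(1+2\epsilon)\mathbb E\varphi+\frac{8b}n .$$

*Conclusion.* On both events, (2) gives $\mathsf{MI}(X;Y+B)\le v$, and the selected candidate satisfies

$$\sqrt{2v\,\mathbb E\|B\|^2}\le\sqrt{\hat\ell\,\hat V}\le\frac{\hat\ell+\hat V}2\le\min_{\text{candidates}}\Big\{(1+2\epsilon)\kappa+\frac{8b}n\Big\}.$$

Insert the bounds of Lemmas 4 and 5. We have $(1+2\epsilon)(1+\epsilon)^2\le1+7\epsilon$. For each kind of candidate, $8b/n$ is at most a constant times its additive term. This proves the theorem. ∎

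## D Proof of Theorem 4

Let $\mathsf P_0$ be uniform on the cube $\{\pm d^{-1/2}\}^d$. Call a channel *good* if it is unbiased on the cube and leaks at most $v$ under $\mathsf P_0$. For such a channel, put $\nu(y)=\mathbb E\|Z(y)-y\|^2$. Let

$$\nu_0=\frac d{8v}-1\ge\frac d{16v}.$$

**A good channel is noisy on a quarter of the cube.** We claim that $\mathsf P_0(\nu\ge\nu_0)>1/4$. Otherwise the symmetric set

$$E=\{y:\nu(y)<\nu_0,\ \nu(-y)<\nu_0\}$$

has mass at least $1/2$. Let $\mathsf P'=\mathsf P_0(\cdot\mid E)$. Since

$$\mathsf{MI}(Y;Z)\ge\mathsf{MI}(Y;Z\mid\mathbf 1_E(Y)),$$

the channel leaks at most $2v$ under $\mathsf P'$.

The vector $G=\sqrt{d/2}\,Y$ is sub-Gaussian under $\mathsf P'$. Indeed, by symmetry,

$$\mathbb E_{\mathsf P'}e^{\langle u,G\rangle}=1+\mathbb E_{\mathsf P'}\big[\cosh\langle u,G\rangle-1\big]\le1+2\big(e^{\|u\|^2/4}-1\big)\le e^{\|u\|^2/2}.$$

Thus $\mathsf P'$ has width at least $\sqrt{d/2}$, and its covariance has trace $1$. Theorem 1 at budget $2v$ gives $\mathbb E_{\mathsf P'}\nu\ge\nu_0$. This contradicts the definition of $E$.

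**A random small support cannot be detected.** Let $N=256m^2$. Draw $U_1,\dots,U_N$ independently from $\mathsf P_0$, and let $\mathsf P_U$ be their empirical distribution. By the entropy bound in Theorem 1, every $\mathsf P_U$ has $w^2\le2\log N$.

Run the procedure on $\mathsf P_U$, drawing its samples through independent uniform indices in $\{1,\dots,N\}$. These indices are distinct with probability at least $1-1/512$. Given distinct indices, and averaging over $U$, the samples are independent draws from $\mathsf P_0$. By soundness, the returned channel is then good with probability at least $3/4$.

The remaining $N-m$ points are independent draws from $\mathsf P_0$, and they are independent of the channel. If the channel is good, each has $\nu\ge\nu_0$ with probability more than $1/4$. Note that $N-m\ge255$ and $N/8\le0.13(N-m)$. By Hoeffding's inequality, at least $N/8$ of these points have $\nu\ge\nu_0$, except with probability

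$$\exp(-2\cdot255\cdot0.12^2)<0.001 .$$

Altogether, with probability at least $(511/512)\cdot(3/4)\cdot0.999>2/3$,

$$\mathbb E_{\mathsf P_U}\nu\ge\frac{\nu_0}8\ge\frac d{128\,v}.$$

This probability is an average over $U$, so some fixed $U$ attains it. The corresponding $\mathsf P_U$ is the required distribution. ∎
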